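# Relearning Costs More Than You Think: The Worst-Case Runtime of Local Reinforcement-Based Selection of Auxiliary Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

LRSAO (Bendahi, Fradin and Lerasle, GECCO 2025) is a local search in which a Q-learning agent picks the objective and is penalized for plateau moves. It is known to be fast on Jump$_\ell$, where one auxiliary objective must be unlearned once. We determine its worst-case expected runtime on landscapes with $K$ bridged plateaus and a fixed number of objectives, for every learning rate $\alpha$, every penalty $r$, and small discount factors. The runtime is
$$n^{\Theta(1)}\,(1+\alpha n\ln n)^{\Theta(K+D)},$$
where $D$ is the number of penalties that erase the largest possible $Q$-value. The upper bound always holds, and the lower bound matches it for runtimes up to $\exp(n^{1/8})$.

With the published parameters, two alternating auxiliary objectives can therefore force $n^{\Theta(K)}$ iterations. LRSAO is polynomial on all bridged landscapes if and only if $\alpha=O(n^{-2})$ and $r=\Omega(n^2)$. A logarithmic factor inside these thresholds, it solves all of them in time $O(n^2)$, which is optimal over all choices of $\alpha$ and $r$. We also prove the conjecture that small penalties make LRSAO inefficient on Jump$_\ell$.

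**Keywords:** Evolutionary Algorithms, Reinforcement Learning, EA+RL, Runtime Analysis

## 1 Introduction

An auxiliary objective can lead a search heuristic across a region where the target objective is flat. Usually it helps in some regions only, so the objective in use must change during the run. The EA+RL method [1] leaves this choice to a reinforcement learning agent. Bendahi, Fradin and Lerasle [2] gave the agent a local reward and a penalty $r$ for plateau moves. Their algorithm, LRSAO, optimizes the black-box Jump$_\ell$ function in expected time $\Theta(n^2/\ell^2+n\log n)$ when $r$ lies in a suitable interval.

On Jump$_\ell$ the agent changes its auxiliary objective once. Two questions were left open in [2]. The first is what happens with more regions and more objectives, in particular when a discarded objective must be relearned. The second is how the runtime depends on $r$, with the conjecture that efficiency is lost as $r\to0$. We answer both with one formula.

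The formula comes from a mechanism that two plateaus cannot reveal. All plateaus share one row of the $Q$-table. The agent drops an objective only when its value has fallen below that of the next useful one, so each change of objective can lower the unused entries by one more penalty. We call this the *ratchet*. Once these entries are low, the agent prefers the target objective at the entrance of a plateau, because the target is rewarded for stepping back out. Removing this preference takes many unlikely moves, and their number grows with the number of earlier plateaus.

A small learning rate makes the rewards for stepping back too weak to cancel the penalties. We find the exact order of magnitude at which this happens.

## 2 Related Works

Auxiliary objectives were studied by Knowles, Watson and Corne [3] and by Jensen [4]. Runtime analyses of EA+RL have dealt with individual benchmarks, such as XdivK with one helper [5]. Petrova and Buzdalova [6] considered helpers that change their behavior at a switch point, and observed in experiments that relearning within one state is difficult. Antipov and Buzdalova [7] proved a bound of $O(n^2\log(n)/\ell)$ for EA+RL with restarts on Jump$_\ell$, which [2] improved. We know of no runtime bound for LRSAO beyond that benchmark and the penalty interval of [2].

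Parameter choices are also decisive when reinforcement learning selects mutation operators. Alanazi and Lehre [8] found settings in which such a hyper-heuristic does not learn on LeadingOnes. Oliveto, Wang, Wu and Xu [9] found settings in which it is optimal.

That a learner keeps a poor estimate of an option it no longer tries is the *hot stove effect* of Denrell and March [10]. The ratchet is a cumulative effect of this kind.

Several of our tools come from [2]. Lemma 5 adapts its basic facts about the $Q$-table. Its $\Omega(n^2/\ell^2)$ lower bound already uses the target's pull back out of a plateau, and its upper bound uses excursions. Exponential potentials are a standard tool of drift analysis [11].

## 3 Problem Statement

All objectives depend only on the *position* $i=\|x\|_1\in[0..n]$ of a bit string $x\in\{0,1\}^n$. We write them as functions of $i$ and assume $n\ge16$.

### 3.1 The Auxiliary and Target Objectives

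A **bridged landscape** with $K$ plateaus and $m$ objectives is given by integer *breakpoints*
$$-1=a_1<b_1<a_2<b_2<\dots<a_K<b_K\le n,$$
in which consecutive terms differ by at least $3$. The *plateaus* are $P_j=[a_j+1..b_j-1]$. All other positions are *visible*. The target is
$$\mathtt J(i)=\begin{cases}i&\text{if $i$ is visible,}\\0&\text{otherwise.}\end{cases}$$
There are $m-1$ auxiliary objectives. Each plateau $P_j$ is assigned one of them, its *bridge* $\sigma(j)$. An auxiliary objective $h$ is
$$h(i)=\begin{cases}i&\text{if $i\in[a_j..b_j]$ for some $j$ with $\sigma(j)=h$,}\\0&\text{otherwise.}\end{cases}$$

The Jump$_\ell$ instance of [2] has $K=2$, $b_1=\ell+1$, $a_2=n-\ell-1$ and $b_2=n$. Its bridges are $\mathtt L$ (LeftBridge) and $\mathtt R$ (RightBridge).

### 3.2 The LRSAO Algorithm

We analyze the algorithm of [2] without changes. It starts at $0^n$ with $Q\equiv0$. Its state is $s=\mathtt J(x)$, and we write $V(s)=\max_fQ[s,f]$. Until $x=1^n$, it repeats the following iteration.

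1. Choose $f$ uniformly among the maximizers of $Q[s,\cdot]$. Independently, obtain $x'$ from $x$ by flipping one uniformly random bit.
2. If $f(x')<f(x)$, reject $x'$ and set $\rho=0$. Otherwise accept $x'$. The reward is then $\rho=f(x')-f(x)$ if this is positive, and the *penalty* $\rho=-r$ if it is zero.
3. With $s'$ the new state, set $Q[s,f]\leftarrow(1-\alpha)Q[s,f]+\alpha(\rho+\gamma V(s'))$.

The runtime $T$ is the number of iterations. As in [2], the $Q$-values are exact real numbers.

## 4 Notation and the Main Assumption

### 4.1 Notation

| Symbol | Meaning |
|---|---|
| $p_i=(n-i)/n$ | probability of proposing an up-move at position $i$ |
| $\mathcal H_n$ | the $n$-th harmonic number |
| $\varepsilon=\alpha(1-\gamma)$, $\ \beta=1-\varepsilon$ | an update with $s'=s$ is $Q\mapsto\beta Q+\alpha\rho$ |
| $\bar r=r/(1-\gamma)$ | repeated penalties drive an entry to $-\bar r$ |
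| $D=\ln(1+n/r)/\ln(1/\beta)$ | penalties needed to bring an entry from $n/(1-\gamma)$ to $0$ |
| $\chi=\alpha n\ln n$ | the rescaled learning rate |
| $\Delta=(K+D)\ln(1+\chi)$ | the exponent in the main result |

At a position $i<n$, each objective $f$ has one of three types.

- A **guide** has $f(i)=i$ and $f(i+1)=i+1$. It accepts only up-moves, with reward $1$.
- A **peak** has $f(i)=i>0$ and $f(i+1)=0$. It rejects every move.
- Any other objective is **blind**. It has $f(i)=0$ and accepts every move.

On $P_j$ the bridge is a guide and all other objectives are blind. Every visible $i<n$ has a guide, namely $\sigma(j)$ if $i=a_j$ and $\mathtt J$ otherwise. The only peaks are $\mathtt J$ at $a_j$ and $\sigma(j)$ at $b_j$.

Every move of a blind objective is penalized, with four exceptions:

- $\mathtt J$ from $a_j+1$ to $a_j$, which we call a **return**;
- $\mathtt J$ from $b_j-1$ to $b_j$;
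- $\sigma(j)$ from $a_j-1$ to $a_j$;
- $\sigma(j)$ from $b_j+1$ to $b_j$.

An iteration is *active* if it does not choose a peak. It is a *plateau step* if it starts on a plateau. Row $0$ of the $Q$-table is updated exactly in the plateau steps.

### 4.2 The Main Assumption

The learning rate $\alpha\in(0,1)$ and the penalty $r>0$ are arbitrary and may depend on $n$. Throughout, the discount factor satisfies
$$0\le\gamma\le\min\Big\{\frac1n,\ \frac1{2r},\ \frac r{4n}\Big\}.\tag{G}$$
This keeps the discounted term from reversing the sign of a reward. The parameters used in the experiments of [2] are $\alpha=0.8$, $\gamma=1/(n+1)$ and $r=(n+5)/4$, and they satisfy (G).

We often use
$$\alpha/2\le\varepsilon\le\ln(1/\beta),\qquad\text{and}\qquad\ln(1/\beta)\le2\alpha\ \text{ if }\alpha\le1/2.\tag{A}$$

## 5 Runtime Analysis of LRSAO

### 5.1 Main Results

Fix $m\ge3$. Let $W(n,K)$ be the maximum of $\mathbb E(T)$ over bridged landscapes with at most $K$ plateaus and at most $m$ objectives.

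**Theorem 1 (Worst-Case Runtime).** *There are $c,C,n_0>0$, depending only on $m$, such that for all $n\ge n_0$, all $2\le K\le n$ and all parameters satisfying (G),*
$$c\,\big(\ln n+\min\{\Delta,n^{1/8}\}\big)\ \le\ \ln W(n,K)\ \le\ C\,(\ln n+\Delta).$$
*The lower bound uses only two auxiliary objectives.*

**Corollary 2 (Relearning and the Efficiency Threshold).**

1. *If $\alpha$ is constant and $r=\Omega(n)$, then $W(n,K)=n^{\Theta(K)}$ for $2\le K\le n^{1/8}/\ln n$.*
2. *$W(n,n)$ is polynomially bounded if and only if $\alpha=O(n^{-2})$ and $r=\Omega(n^2)$. If $\alpha\ge n^{-2+\Omega(1)}$ or $r\le n^{2-\Omega(1)}$, then $W(n,n)\ge\exp(n^{\Omega(1)})$.*

Slightly inside the threshold, the upper bound of [2] extends to every bridged landscape. The parameters depend only on $n$ and $m$.

**Theorem 3 (Slow Learning).** *Let $m\ge2$ be arbitrary and $\theta=64m^3n^2\mathcal H_n$. If $\alpha\le1/\theta$ and $r\ge\theta$, then on every bridged landscape with $m$ objectives*
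$$\mathbb E(T)\le16m^2\,n\mathcal H_n+32m^2\sum_{v}\frac{n^2}{(n-v)^2}=O(m^2n^2),$$
*where $v$ ranges over the breakpoints in $[0..n-1]$. Conversely, there is a bridged landscape on which $\mathbb E(T)\ge n(n-1)/4$ for every $\alpha$ and $r$.*

**Theorem 4 (Small Penalties on Jump).** *Let $\alpha$ be constant and $2\le\ell\le\sqrt n$. On Jump$_\ell$,*
$$\mathbb E(T)=n^{\Theta(\min\{\ell,\ 1+\ln(1+n/r)\})}.$$

Under (G), this proves the conjecture of [2] in a stronger form: for growing $\ell\le\sqrt n$, the runtime is superpolynomial as soon as $r=o(n)$.

Sections 5.2 and 5.3 establish the general tools, and Section 5.4 proves the upper bounds. The lower bound has two phases. Many early plateaus push row $0$ down (Section 5.5), and a last plateau then traps the search (Section 5.6). Section 5.7 combines these results.

### 5.2 Global Bounds and Some Properties

**Lemma 5 (The $Q$-Table).**

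1. *All entries lie in $(-\bar r,\ n/(1-\gamma)]$. Hence $-1<\gamma V(s)\le\min\{2,r/2\}$.*
2. *Each row has at most one positive entry.*
3. *At a visible position $i<n$, a peak has entry $0$ and a guide has a nonnegative entry. Hence $V\ge0$ at visible positions, and every iteration is active with probability at least $1/2$. Once a guide has moved up from $i$, it is chosen at $i$ forever. We then call $i$* **sealed**.
4. *At a visible position, a blind objective that is penalized in both directions is chosen at most once.*
5. *Suppose a plateau step chooses $f$, with entry $Q$, and gives reward $\rho\ge0$. The new entry is at least $\min\{Q,0\}$. If $\rho>0$, or if $f$ was the unique maximizer of row $0$, then $f$ is the unique maximizer afterwards.*

*Proof.* (1) Updates preserve the interval, because $-r\le\rho\le n$. The second claim follows from (G).

(2) Only a maximal entry is updated. So no entry can become positive while another one is positive.

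(3) A rejection multiplies the entry by $\beta$. An up-move of a guide turns $Q\ge0$ into $(1-\alpha)Q+\alpha(1+\gamma V(s'))>0$. The entry then stays positive, and (2) applies. There is at most one peak at $i$. If it is a maximizer, then so is a guide.

(4) The first use sets the entry to $\alpha(-r+\gamma V(s'))<0$, which is below the guide's entry forever.

(5) The new entry is $\beta Q+\alpha\rho$ if $s'=0$. Otherwise it is at least $(1-\alpha)Q+\alpha\rho$, by (3). If $Q>0$, it stays positive and (2) applies. If $Q\le0$, it is at least $Q+\alpha\rho$. ∎

In all upper bounds we stop the run at an arbitrary fixed time, so that every count is finite. The bounds do not depend on this time and pass to the limit. Let $d_i$ be the expected number of down-moves from $i$, with $d_n=0$.

**Lemma 6 (Counting Moves).** *For $i<n$, the expected number of iterations at $i$ is at most $2(1+d_{i+1})/p_i$, and*
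$$1+d_i\le(1+d_{i+1})/p_i.\tag{B}$$
*Every run makes at most $m-1$ down-moves from each visible position that is not of the form $a_j-1$ or $b_j+1$. Moreover,*
$$1+d_i\le m\,n^{b_j-i}\ \text{ for }i\in P_j,\qquad\mathbb E(T)\le2mn^4+2n\sum_j\sum_{i\in P_j}d_i.\tag{C}$$

*Proof.* Let $u_i$ be the expected number of up-moves from $i$. Crossings of an edge alternate in direction, so $u_i\le1+d_{i+1}$. An active iteration at $i$ moves up with probability $p_i$, which gives the first claim. Only blind objectives move down, and they accept both directions. So $d_i\le u_i(1-p_i)/p_i$, which gives (B).

The claim on visible positions follows from Lemma 5(4). Applying (B) at most twice gives $1+d_i\le mn^2$ at every visible position. Applying it downwards from $b_j$ gives the bound on $P_j$. Finally, $\mathbb E(T)\le2n\sum_{i=1}^n(1+d_i)$. ∎

### 5.3 Key Lemma for the Plateaus

Define the **depth** of an objective by
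$$\delta(f)=\log_\beta\big(1+Q[0,f]/\bar r\big).$$
All depths start at $0$, and a plateau step chooses an objective of least depth. Since $\varepsilon\bar r=\alpha r$, a penalized move inside a plateau multiplies $Q[0,f]+\bar r$ by $\beta$. It therefore **increases the depth by exactly $1$**.

An **epoch** of $P_j$ starts with a plateau step on $P_j$ made while no epoch is running. It ends when the search next reaches $a_j-1$ or $b_j$. All its plateau steps lie on $P_j$.

Let $\pi_f$ be the number of penalties that $f$ has received in plateau steps so far, and let $N$ be the number of plateau steps so far. Put
$$S=2mK,\qquad\lambda=\alpha S+4n/r,\qquad\Lambda=\lambda N.$$

**Lemma 7 (Ratchet Lemma).**

1. *Each plateau has at most $2m$ epochs. During the first $s$ epochs of the run, all depths lie in $[-D,s]$. In particular, they always lie in $[-D,S]$.*
2. *At all times, $\sum_f\big|Q[0,f]/(\alpha r)+\pi_f\big|\le\Lambda$ and $\sum_f\pi_f\le mS+\Lambda$.*
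3. *At all times, $|\pi_f-\pi_g|\le1+\Lambda$ for all objectives $f,g$.*

*Proof.* (1) By Lemma 6, at most $m-1$ epochs of $P_j$ end at $a_j-1$ and at most $m$ end at $b_j$. At most one is unfinished. The lower bound $-D$ restates Lemma 5(1).

For the upper bound we use induction on $s$. By Lemma 5(5), the bridge has depth at most $s-1$ throughout epoch $s$. So any objective chosen in a plateau step of this epoch has entry at least $q=\bar r(\beta^{s-1}-1)\le0$. Also $V(s')\ge q$, because $V\ge0$ at visible positions. The new entry is at least $(1-\alpha)q+\alpha(-r+\gamma q)=\beta q-\alpha r$, which has depth $s$.

(2) By (1), $Q[0,f]\ge-\bar r(1-\beta^S)\ge-\alpha rS$. A plateau step with $f$ changes $Q[0,f]/(\alpha r)+\pi_f$ by
$$\big(\max\{\rho,0\}+\gamma V(s')-Q[0,f]\big)/r.$$
In absolute value this is at most $(n+2+\max\{2n,\alpha rS\})/r\le\lambda$. Both claims follow.

(3) Whenever $f$ is chosen, $Q[0,f]\ge Q[0,g]$, so $\pi_f\le\pi_g+\Lambda$ by (2). The step raises $\pi_f$ by at most $1$, and neither $\pi_g$ nor $\Lambda$ ever decreases. ∎

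### 5.4 The Upper Bounds

**Lemma 8 (Length of an Epoch).** *Let $p=p_{a_j+1}$ and $H=S+D$. Given the past, the expected number of blind plateau steps in an epoch of $P_j$ is at most $p^{-1}(2+8\alpha H/p)^{2(mH+1)}$.*

*Proof.* Let $Z=\sum_{f\ne\sigma(j)}(\delta(f)+D)\in[0,mH]$. Only blind plateau steps change $Z$. With probability at least $p$, such a step does not move to $a_j$. It then either increases $Z$ by $1$, or ends the epoch at $b_j$, which we also count as an increase by $1$.

Consider a move to $a_j$ made with $f$. The quantity $y=Q[0,f]+\bar r$ is at least $\bar r\beta^S$, and its new value is at most $(1-\alpha)y+\alpha\bar r\beta^{-D}$. So $\delta(f)$ drops by at most
$$\frac{\alpha(\beta^{-H}-1)}{\ln(1/\beta)}\le2(\beta^{-H}-1).$$
If $\alpha H\le1/2$, then by (A) this is at most $\mu:=8\alpha H$. Hence, for any $\eta\ge1$, the move multiplies $e^{\eta Z}$ by at least $1-\eta\mu$. If $\alpha H>1/2$, the same holds because $1-\eta\mu<0$.

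Take $u=2+\mu/p$ and $\eta=2\ln u$. Since $2\ln u\le u$, we have $e^\eta-2\ge\eta(u-2)=\eta\mu/p$. So a blind plateau step multiplies $e^{\eta Z}$, in expectation, by at least
$$1+p(e^\eta-1)-\eta\mu\ge1+p.$$
Each such step thus adds at least $p$ in expectation to a quantity in $[1,e^{\eta(mH+1)}]$. Optional stopping gives the claim. ∎

**Theorem 9 (Upper Bound).** *For fixed $m$, $\ \ln W(n,K)=O(\ln n+\Delta)$.*

*Proof.* By (C), it suffices to bound the expected number of down-moves from plateau positions. For a plateau $P_j$ write $p=p_{a_j+1}$. Then (C) gives
$$d_i\le m\,n^{pn}\quad\text{for }i\in P_j.\tag{D}$$

*Case $\chi\ge1$.* If $pn\le(K+D)/\ln n$, then (D) gives $d_i\le me^{K+D}=e^{O(\Delta)}$. Otherwise, $H\le2m(K+D)$ gives $8\alpha H/p\le16m\chi$. By Lemmas 7 and 8, the expected number of blind steps on $P_j$ is then at most $2mn(2+16m\chi)^{2(mH+1)}=ne^{O(\Delta)}$.

*Case $\chi<1$.* We first show
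$$\mathbb E(T)\le n^{O(1)+4n\min\{\lambda,1/4\}}.\tag{E}$$
For $\lambda>1/4$ this follows from (D), so let $\lambda\le1/4$.

Let $\Pi_j$ and $R_j$ count the penalties and the returns on $P_j$, and let $\Pi=\sum_j\Pi_j$. Let $\Gamma$ count the plateau steps made with the current bridge. Every other plateau step is a move of $\mathtt J$ to some $b_j$, which ends an epoch. Hence
$$N\le\Pi+\sum_jR_j+\Gamma+S.$$
By Lemma 5(5), the bridge makes at most $n$ up-moves on the plateau in one epoch. Each of its steps moves up with probability at least $1/n$, so $\mathbb E(\Gamma)\le n^2S$.

A step of $\mathtt J$ at $a_j+1$ is penalized with probability $p$, so $\mathbb E(R_j)\le\mathbb E(\Pi_j)/p$. If $p\ge4\lambda$, this gives $\lambda\mathbb E(R_j)\le\mathbb E(\Pi_j)/4$. Otherwise (D) gives $\mathbb E(R_j)\le mn^{4\lambda n}$. By Lemma 7(2),
$$\mathbb E(\Pi)\le mS+\lambda\mathbb E(N)\le mS+\tfrac12\mathbb E(\Pi)+Kmn^{4\lambda n}+n^2S+S.$$
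So $\mathbb E(\Pi)\le n^{O(1)+4\lambda n}$. Every down-move from a plateau is a penalty or a return, and $\sum_j\mathbb E(R_j)\le n\mathbb E(\Pi)$. This proves (E).

By (A), $\alpha D\ge\frac12\ln(1+n/r)\ge\frac14\min\{1,n/r\}$. Hence $\min\{\lambda,1/4\}=O(\alpha(K+D))$. Now (E) gives $\ln\mathbb E(T)=O(\ln n+\chi(K+D))$, and $\chi\le2\ln(1+\chi)$. ∎

*Proof of Theorem 3.* The hypotheses give $\lambda\le1/(16m^2n\mathcal H_n)$. Let $\Lambda$ denote its value at the end of the stopped run.

During an epoch, the bridge receives no penalty in a plateau step. By Lemma 7(3), each other objective then receives at most $2(1+\Lambda)$. So each plateau sees at most $4m(m-1)(1+\Lambda)$ penalties. Down-moves inside a plateau are penalized, and at most $m-1$ down-moves start at $b_j$. Thus
$$1+d_{i+1}\le4m^2(1+\mathbb E\Lambda)\quad\text{for every plateau position }i.$$
Lemma 6 now gives
$$\mathbb E\Lambda=\lambda\,\mathbb EN\le8\lambda m^2n\mathcal H_n(1+\mathbb E\Lambda)\le(1+\mathbb E\Lambda)/2.$$
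Hence $\mathbb E\Lambda\le1$.

Next consider $\sigma(j)$ at position $a_j-1$. It is chosen there only while its entry is nonnegative. It makes at most $m$ up-moves from there, and each adds at most $\alpha(n+2)$ to the entry. As $r>m(n+2)+2$, its first down-move makes the entry negative. So $d_{a_j-1}\le m-1$.

We have shown $1+d_{i+1}\le8m^2$ whenever $i$ is not a breakpoint. For a breakpoint $0\le v\le n-2$, (B) gives $1+d_{v+1}\le8m^2/p_{v+1}\le16m^2/p_v$. The last bound also holds for $v=n-1$. Summing $2(1+d_{i+1})/p_i$ over $i$ proves the upper bound.

For the converse take $K=1$, $m=2$ and $b_1=n-2$. On first reaching $n-1$, the agent chooses the bridge with probability $1/2$. Each down-move leaves that entry positive, so the bridge is chosen at $n-1$ until an up-move is proposed there. This takes $n-1$ down-moves in expectation, and undoing each takes expected time at least $n/2$. ∎

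### 5.5 The First Phase: Pushing the $Q$-Table Down

Lemma 7 allows the depths to grow linearly with the number of plateaus. We now show that two alternating bridges make them do so. Put $c_0=10^{-7}$.

**Lemma 10 (Relearning Lemma).** *Let $n$ be large, and let $k\ge1$ be an integer with $D\le k\le c_0n$. Suppose that $\alpha k\le c_0$ or $k\le n^{1/7}$. Then there is a bridged landscape with objectives $\mathtt J,\mathtt L,\mathtt R$, at most $36k$ plateaus and last breakpoint $b\le n/4$, on which the following has probability $\Omega(k^{-3})$. When $b$ is first reached, $\mathtt J$ maximizes row $0$, and $\mathtt L$ and $\mathtt R$ have depth at least $k$.*

*Proof.* The bridges alternate between $\mathtt L$ and $\mathtt R$. The run until the first visit to a position $i$, including the choice of objective there, depends only on the objective values on $[0..i]$. We may therefore analyze a longer landscape and cut it afterwards.

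**Case 1: $\alpha k\le c_0$.** Use $\nu=36k$ plateaus of two positions each, with $a_j=6j-7$ and $b_j=6j-4$. Follow the run until it reaches $b_\nu$.

Let $Y$ count the down-proposals among its first $7\nu$ active iterations. Then $\mathbb E(Y)\le7\nu\cdot6\nu/n\le k/20$. So $Y<k/10$ with probability at least $1/2$, and we work on this event. Then $b_\nu$ is reached within $7\nu$ active iterations, so $N\le252k$.

From $D\le k$ and (A) we get $\ln(1+n/r)\le2c_0$, so $n/r\le4c_0$. As $S=216k$, this gives $\lambda\le232c_0$ and $\Lambda\le k$.

*Penalties accumulate.* For each $j<\nu$, there is a penalty on $P_j$ or $P_{j+1}$. Indeed, the first move from $a_j+1$ to $a_j+2$ is penalized unless $\sigma(j)$ makes it. In that case, by Lemma 5(5), $\sigma(j)$ remains the unique maximizer of row $0$ until the first step on $P_{j+1}$, and that step is penalized.

So there are at least $18k$ penalties. By Lemma 7(3), eventually $\pi_{\mathtt J}\ge6k-1-k\ge4k$. Call a penalty of $\mathtt J$ *deep* if $\pi_{\mathtt J}\ge2k$ just before it. There are at least $2k$ deep penalties. Just before each one, Lemma 7(2) gives $Q[0,\mathtt J]\le-\alpha rk$, so
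$$1+Q[0,\mathtt J]/\bar r\le1-\varepsilon k\le\beta^k.$$
Since $\mathtt J$ is being chosen, all three depths are then at least $k$.

*Choosing the cut.* Split the run into stretches at the first visits to $b_1,b_2,\dots$. A stretch with $y\ge1$ active down-proposals has at most $6+2y\le8y$ active iterations. These stretches contain fewer than $k$ active iterations in total.

So some deep penalty lies in a stretch without active down-proposals, say the one ending at $b_j$. This stretch has exactly two plateau steps, and the second cannot penalize $\mathtt J$. The deep penalty is therefore the first. Hence $j\ge2$, and row $0$ had the required form when $b_{j-1}$ was first reached.

For some fixed $j$ this has probability at least $1/(2\nu)$. Keep the first $j-1$ plateaus and set $b=b_{j-1}$.

**Case 2: $\alpha k>c_0$ and $k\le n^{1/7}$.** Put
$$\nu=2k+4,\qquad B=2(\nu+k),\qquad A=B+\lceil1/\varepsilon\rceil+2=O(k).$$
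Use $\nu$ plateaus, where $P_j$ has $jA$ positions and $a_{j+1}=b_j+3$. Then $b_\nu=O(k^3)=o(\sqrt n)$. With probability $1/3-o(1)$, the first iteration chooses $\sigma(2)$ and every active iteration before $b_\nu$ proposes an up-move. We work on this event.

Each plateau is now a single epoch, so all depths lie in $[-k,\nu]$. Hence at most $B$ blind moves occur inside each plateau. The bridge is then chosen, and by Lemma 5(5) it is kept until it has left the plateau. If $t_j$ counts its moves inside $P_j$, then $jA-1-B\le t_j\le jA-1$. In particular, $t_{j+1}-t_j\ge1/\varepsilon$.

Let $\delta_j^{\rm in}$ and $\delta_j^{\rm out}$ be the depths of $\sigma(j)$ on entering and after leaving $P_j$. We have $\delta_2^{\rm in}=1$. For $j\ge2$, the objective $\sigma(j+1)=\sigma(j-1)$ makes the first step on $P_j$. It is chosen there only at depths up to $\delta_j^{\rm in}$, and it has at least that depth when the bridge takes over. Therefore
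$$\delta_j^{\rm in}\le\delta_{j+1}^{\rm in}\le\delta_j^{\rm in}+1,\qquad\delta_{j+1}^{\rm in}-\delta_{j-1}^{\rm out}\in\{1,2,\dots\}\qquad(j\ge2).\tag{F}$$

*The exit depths decrease.* Inside a plateau, each move of the bridge maps $Q$ to $\beta Q+\alpha$. This map has fixed point $q^*=1/(1-\gamma)$. Just before leaving $P_j$, the bridge's entry is thus
$$q^*-G_j\beta^{t_j},\qquad\text{where }G_j=q^*+\bar r\big(1-\beta^{\delta_j^{\rm in}}\big).$$
For $\delta\ge1$ we have $1-\beta^{\delta+1}\le2(1-\beta^\delta)$. So (F) gives $G_{j+1}\le2G_j$ for $j\ge2$. Since $\beta^{1/\varepsilon}<1/2$, these entries strictly increase with $j\ge2$.

The row of $b_j$ is still zero, so the last step applies the increasing map $Q\mapsto(1-\alpha)Q+\alpha$. Hence $\delta_2^{\rm out}>\delta_3^{\rm out}>\cdots$.

*The entry depths grow.* Together with (F), this shows that the positive integers $\delta_{j+2}^{\rm in}-\delta_j^{\rm out}$ strictly increase for $j\ge2$. Therefore
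$$\delta_\nu^{\rm in}\ge(\nu-3)+\delta_{\nu-2}^{\rm out}\ge\nu-3-k=k+1.$$
When the last bridge takes over, $\mathtt J$ has depth at least $k+1$. Its depth has changed only in steps of $+1$. So $\mathtt J$ was chosen at depth exactly $k$, at some position $i\in P_j$.

Here $j\ge2$, because the bridge of $P_1$ has depth at most $0$ on $P_1$. Also $i\ge a_j+2$, because the first step on $P_j$ uses $\sigma(j-1)$.

*Choosing the cut.* For some fixed $i$ this has probability $\Omega(k^{-3})$. Shorten $P_j$ by setting $b=b_j=i+1$, and delete the later plateaus. With probability at least $3/4$, the step of $\mathtt J$ at $i$ moves up. Its reward is now $b>0$, so $\mathtt J$ still maximizes row $0$, and the other depths are still at least $k$. ∎

### 5.6 The Second Phase: Trapped by the Target

Let the last plateau be $[n-w..n-1]$, with $w\ge2$. Put $a=n-w-1$ and $p=w/n$. For a real $k\ge4$, define
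$$z=\frac{\min\{1,\varepsilon k\}}{32p},\qquad M=\frac1{12}\min\big\{z^{k/4},\,(4p)^{-w}\big\}.$$
In this subsection we assume $z\ge8$. In particular, $p\le1/256$.

An *excursion* is a path of the walk that accepts every proposal, started at $a+1$ and stopped at $a$ or $n$. Let $\xi$ be its number of up-moves. If $\xi\ge j$, then at least $j$ of the first $2j-1$ proposals are up-moves. Hence
$$\mathbb P(\xi\ge1)=p,\qquad\mathbb P(\xi\ge j)\le(4p)^j.\tag{H}$$
If $\xi<w$, the excursion consists of $2\xi$ moves inside the plateau, followed by a move to $a$.

We sample independent excursions in advance, one for each visit to the plateau. A visit follows its excursion as long as blind objectives are chosen.

**Lemma 11 (Trap Lemma).** *Suppose that at some stopping time the search is at $a+1$, the agent has chosen $\mathtt J$, and the proposal is not yet revealed. Suppose that a position between the last two plateaus is sealed, and that every auxiliary objective has depth at least $k-D/2$. Then $T\ge M$ with conditional probability at least $1/2$.*

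*Proof.* Because of the sealed position, row $0$ changes only on the last plateau.

*Returns contract the depth.* Let $y=Q[0,\mathtt J]+\bar r$ and
$$y_0=\bar r\beta^{-D/2}=\bar r\sqrt{1+n/r}\le\bar r+\frac n{2(1-\gamma)}.$$
A return changes $Q=Q[0,\mathtt J]$ to at least
$$(1-\alpha)Q+\alpha a\ge\beta Q+\alpha(a-2)\ge\beta Q+\alpha n/2.$$
By the weighted AM–GM inequality, the new value of $y$ is at least $\beta y+\varepsilon y_0\ge y^\beta y_0^{\varepsilon}$. So a return takes $\delta(\mathtt J)+D/2=\log_\beta(y/y_0)$ to at most $\beta$ times its value.

Let $\delta^*$ be the least depth of an auxiliary objective at the stopping time, and put
$$g=\delta(\mathtt J)-\delta^*+k=\big(\delta(\mathtt J)+D/2\big)-\big(\delta^*+D/2-k\big).$$
The last bracket is nonnegative. So a return takes $g$ to at most $\beta g$, and a penalty takes it to $g+1$. Initially $g\le k$. As long as $g<k$ after every step, $\mathtt J$ is the unique maximizer of row $0$ and is the only objective used on the plateau.

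*Entering the trap.* Let $s_0=\lceil4/(\varepsilon k)\rceil$. The first $s_0+1$ excursions all have $\xi=0$, except with probability at most $p(s_0+1)\le1/z$. After $s_0$ of them, $g\le ke^{-4/k}\le k-2$.

*Staying in the trap.* Let $\xi_1,\xi_2,\dots$ belong to the subsequent excursions, and define
$$X_0=k-2,\qquad X_s=\beta X_{s-1}+2\xi_s.$$
As long as $X_s<k$ and $\xi_s<w$, induction shows that $g\le X_s$ before every step of excursion $s$. That visit is then made with $\mathtt J$ and ends at $a$.

Let $\Phi_s=z^{X_s/2}$. Since $4pz\le1/8$, (H) gives $\mathbb E(z^\xi)\le1+8pz\le2$. There are two cases.

- If $X_s\ge k/2$, then $\mathbb E(\Phi_{s+1}\mid X_s)\le\Phi_s\,z^{-\varepsilon k/4}e^{8pz}\le\Phi_s$, because $8pz\le\varepsilon k/4$ and $z\ge e$.
- If $X_s<k/2$, then $\mathbb E(\Phi_{s+1}\mid X_s)\le2z^{k/4}$.

Thus $\Phi_s-2sz^{k/4}$ is a supermartingale. By optional stopping,
$$\mathbb P\Big(\max_{s\le M}X_s\ge k\Big)\le\frac{z^{k/2-1}+2Mz^{k/4}}{z^{k/2}}\le\frac1z+\frac16.$$
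Also, $\xi_s\ge w$ for some $s\le M$ has probability at most $M(4p)^w\le1/12$. The total failure probability is at most $2/z+1/6+1/12\le1/2$. ∎

When $D$ is large, the first phase is not needed.

**Lemma 12 (The Trap on Jump).** *If $D\ge2k$, then $\mathbb P(T\ge M)\ge1/50$ on Jump$_w$.*

*Proof.* With probability at least $1/20$, the following three events all occur.

- The first iteration chooses $\mathtt R$.
- The second iteration chooses $\mathtt L$ and moves up.
- The first iteration at $w+1$ chooses $\mathtt J$ and moves up.

Then $w+1$ is sealed, and the right plateau is entered with $Q[0,\mathtt L]>0=Q[0,\mathtt J]>Q[0,\mathtt R]$.

Consider the initial sequence of steps on this plateau that choose $\mathtt L$. Call a visit an *$\mathtt L$-visit* if its first step belongs to this sequence. Each step of the sequence starts with $Q=Q[0,\mathtt L]\ge0$. By Lemma 5(1), it changes the entry to at most $\beta Q-\alpha r/2$. So it takes $Q+\bar r/2$ to at most $\beta$ times its value.

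If $\delta(\mathtt L)\ge-2j$, then
$$Q+\bar r/2\le\bar r(\beta^{-2j}-1/2)\le\beta^{-4j}\,\bar r/2,$$
and $4j+1$ further steps make $Q$ negative. Thus at most $4j+1$ of the $\mathtt L$-visits start with $\delta(\mathtt L)\ge-2j$.

Call an $\mathtt L$-visit *bad* if its excursion has $\xi\ge1$ and it starts with $\delta(\mathtt L)\ge-2\xi$. By (H), a bad visit occurs with probability at most $\sum_{j\ge1}(4j+1)64^{-j}<1/10$. An $\mathtt L$-visit that is not bad is made entirely with $\mathtt L$: either it has a single step, or the entry stays positive until its last step. The probability that one of the first $\lfloor M\rfloor$ excursions has $\xi\ge w$ is at most $1/12$.

So, with probability at least $4/5$, either $\lfloor M\rfloor$ visits end at $a$, or the first step that does not choose $\mathtt L$ occurs at $a+1$. In the first case $T\ge M$. In the second case, that step chooses $\mathtt J$ at depth $0$, and Lemma 11 applies. Altogether the probability is at least $\frac1{20}\cdot\frac45\cdot\frac12=\frac1{50}$. ∎

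### 5.7 Combining the Phases

*Proof of Theorem 1.* The upper bound is Theorem 9. For the lower bound, put $\Delta'=\min\{\Delta,n^{1/8}\}$. Since $T\ge n$, we may assume $\Delta'\ge C_1\ln n$ for a large constant $C_1$. Let $c_1=c_0/2$ and $c_2=c_1/2048$, and put
$$k=\Big\lfloor\frac{c_1\Delta'}{\ln(1+\chi)}\Big\rfloor,\qquad w=\Big\lfloor\frac{c_2\Delta'}{\ln n}\Big\rfloor.$$
As $\ln(1+\chi)\le2\ln n$, we have $k\ge8$ and $2\le w\le n^{1/8}$.

We use Section 5.6 with this $w$ and with $k/2$ in place of $k$. Using $\ln(1+\chi)\le\chi/\sqrt{1+\chi}$, for large $n$ we get
$$\frac{\varepsilon k/2}{32p}\ge\frac{c_1}{256c_2}\cdot\frac{\chi}{\ln(1+\chi)}\ge8\sqrt{1+\chi},\qquad\frac1{32p}\ge\frac{n^{7/8}}{32}\ge8\sqrt{1+\chi}.$$
So $z\ge8\sqrt{1+\chi}$, and
$$M\ge\tfrac1{12}\min\big\{(1+\chi)^{k/16},\,n^{w/2}\big\}=e^{\Omega(\Delta')}.$$

If $D\ge k$, Lemma 12 gives $W(n,K)\ge M/50$.

Now let $D<k$. Since $k\le c_1(K+D)$, we get $k\le c_0K$. Hence $k\le c_0n$ and $36k+1\le K$. If $k>n^{1/7}$, then $\ln(1+\chi)\le\Delta'/k=o(1)$. This gives $\chi\le2\Delta'/k$, and so $\alpha k\le2\Delta'/(n\ln n)\le c_0$. Thus Lemma 10 applies.

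Add the plateau $[n-w..n-1]$ to the landscape of Lemma 10, with either auxiliary objective as its bridge. Suppose the event of that lemma occurs. With probability at least $1/4$, the first iteration at $b$ chooses $\mathtt J$ and moves up, which seals $b$. Row $0$ is then unchanged until $n-w$ is reached. There $\mathtt J$ is chosen with probability at least $1/3$, and Lemma 11 applies. So $\mathbb P(T\ge M)=\Omega(k^{-3})$, where $k\le n$.

In both cases, $\ln W(n,K)\ge\Omega(\Delta')-O(\ln n)$. Together with $\ln W(n,K)\ge\ln n$, this proves the lower bound. ∎

*Proof of Corollary 2.* (1) Here $D=O(1)$ and $\ln(1+\chi)=\Theta(\ln n)$. So $\Delta=\Theta(K\ln n)=O(n^{1/8})$.

(2) Let $K=n$. If $\chi\ge1$, then $\Delta\ge n\ln2$. If $\chi<1$, then (A) gives
$$\Delta=\Theta\big((n^2\alpha+n\ln(1+n/r))\ln n\big).$$
By Theorem 1, $W(n,n)$ is polynomially bounded exactly when $\Delta=O(\ln n)$, and it is at least $\exp(n^{\Omega(1)})$ when $\Delta\ge n^{\Omega(1)}$. Both claims follow. ∎

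*Proof of Theorem 4.* For constant $\alpha$, we have $D=\Theta(\ln(1+n/r))$. Theorem 9 gives $\mathbb E(T)\le n^{O(1+D)}$, and (C) gives $\mathbb E(T)\le n^{O(\ell)}$.

If $D<8$, the lower bound follows from $T\ge n$. Otherwise, apply Lemma 12 with $w=\ell$ and $k=D/2$. Both $z$ and $1/(4p)$ are $\Omega(\sqrt n)$, so $M=n^{\Omega(\min\{\ell,D\})}$. ∎

## 6 Conclusion and Future Work

Unlearning an objective once does not guarantee that the agent can keep doing so. With a constant learning rate, the worst-case exponent of LRSAO grows linearly with the number of plateaus, even with two auxiliary objectives. For every fixed number of plateaus, the slow runs in our proof occur with probability bounded away from zero. The algorithm needs no new component to avoid them. For fixed $m$, a learning rate of order $1/(n^2\log n)$ and a penalty of order $n^2\log n$ give quadratic time on every bridged landscape.

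Three limits of the analysis remain. The bounds of Theorem 1 match only up to runtime $\exp(n^{1/8})$, and we have not optimized their constants. Discount factors outside (G) are not covered. Finally, each plateau in our landscapes has a single bridge along its whole length. Plateaus inside which the useful objective changes, or on which some objectives are obstructive, need a separate analysis.
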